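\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TSS}{\mathrm{SS}}

\title{Pooled Grafting: Random Forests Find the Features\\ of Every Sparse Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{6pt}
\maketitle

\begin{abstract}
Random Forests are widely used to select features, but existing guarantees require the regression function to be additive or otherwise visible to greedy splits. This paper removes that requirement. We grow ordinary CART trees and keep the features that, somewhere in the forest, explain a non-negligible share of the variance of a node. In every sparse model whose irrelevant features are independent of the rest, $O(\log p)$ observations and polynomially many trees suffice for the kept features to determine the regression function. Grafting on these features is consistent for all such models whenever $\log p=o(n)$, and this condition cannot be weakened. If the irrelevant features are also mutually independent, a single deep tree suffices once $n$ is a large enough power of $p$.
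\end{abstract}

\section{Introduction}

Random Forests \cite{breiman} average randomised CART trees \cite{cart}. Much of their appeal rests on the belief that CART finds the few features that matter among the many that do not. Waltz \cite{waltz} proposed to use this explicitly. His Grafted Trees attach a consistent estimator, the scion, to the leaves of a shallow CART. For sparse models he suggests training the scion on the features that CART selected. The error would then be free of the ambient dimension $p$, provided that the selection is correct. He supports this with simulations and leaves the proviso open beyond the additive case. This paper settles it for a version of his proposal in which the selections of all trees are pooled.

There are good reasons to doubt the proviso. CART examines one feature at a time. No single split helps on a checkerboard, a strong effect can hide a weak one, and infinitely many stripes can occupy the population algorithm forever \cite{bdl}. The known guarantees for selection and for high-dimensional prediction therefore restrict the regression function. They assume additivity \cite{sbv,kt24}, marginal effects \cite{kt21}, submodularity on binary features \cite{sz}, sufficient impurity decrease \cite{chi,blum}, or a particular form of interaction \cite{behr}. For prediction, some restriction is unavoidable: with binary features, greedy trees and forests need $e^{\Omega(p)}$ observations for every function without the merged staircase property \cite{tkb}.

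The closest results without such restrictions are those of Louppe et al.\ \cite{louppe} and Sutera et al.\ \cite{sutera}, who show that every strongly relevant feature has positive impurity importance. They assume an infinite sample, infinitely many trees, discrete features and multiway splits. A multiway split reveals the whole value of a feature, so the position of a cut plays no role. With continuous features it is the main difficulty. Feature sampling can decide which feature is cut, but the greedy criterion decides where.

We leave the CART criterion as it is, and assume neither smoothness nor structure of the regression function. We prove the following.

\begin{enumerate}
\item In the population, greedy cuts with a minimum leaf mass always expose enough features to determine the regression function.
\item A forest of shallow trees finds these features, and no irrelevant one, from $O(\log p)$ observations. The dependence among the relevant features, and among the irrelevant ones, is arbitrary.
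\item With independent irrelevant features, one deep tree does the same from polynomially many observations.
\item Grafting on the selected features is consistent for every sparse model when $\log p=o(n)$, with a tuning that does not depend on the model. For Lipschitz functions and a positive design density it attains the minimax rate of the low-dimensional problem.
\end{enumerate}

To our knowledge these are the first guarantees for feature selection by CART, in finite samples and high dimensions, with no structural assumption on the regression function. That $\log p$ observations can suffice is known for methods that search over subsets of features \cite{cd}. The point here is that the greedy forest achieves it. The number of trees is a polynomial whose degree depends on the model, and we show that no single degree serves all models.

\textbf{Composition of the paper}: Section 2 gives the setting, the algorithms and the main theorems. Section 3 gives examples and shows why the main conditions are needed. All proofs are in the Appendix.

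\section{Theoretical Results}

\subsection{Tools, Assumptions and Notation}

We observe $n$ independent copies $(X_i,Y_i)$, called rows, of $(X,Y)\in[0,1]^p\times\mathbb{R}$. Each feature $X^{(j)}$ has an atomless distribution. For a set $T$ of features, $X^T$ is the corresponding subvector. We write $m(X)=\ex{Y|X}$ and
\[
\lambda=\log(np).
\]

\textbf{Assumption 1}: \textit{There is a set $S$ of $s$ signal features such that the vector of all other features, the nuisance features, is independent of $(X^S,Y)$.}

\textbf{Assumption 2}: \textit{The function $m$ is bounded. For some $\sigma,c_0>0$, almost surely $\mathrm{Var}(Y|X)\ge\sigma^2$ and $\ex{\exp\{c_0(Y-m(X))^2\}\mid X}\le2$.}

By a \textit{sparse model} we mean one that satisfies both assumptions. This includes the uniform design of \cite{waltz} with bounded $m$ and Gaussian noise, and classification with class probabilities bounded away from $0$ and $1$. The lower bound on the variance can always be enforced by adding noise to the responses.

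We regard $m$ as a function on $[0,1]^S$ and write $\mu$ for the law of $X^S$, which need not have a density. The law of $(X^S,Y)$ is fixed. The dimension $p$, the position of $S$ and the law of the nuisance features may change with $n$. A set $T\subseteq S$ is \textit{sufficient} if $m(X)=\ex{Y|X^T}$ almost surely. If $\mu$ has a positive density and $m$ depends on every feature in $S$, then $S$ is the only sufficient set.

\subsection{Random Forests}

We identify a node with the set $I$ of its rows. Let $\bar Y_I$ be its mean response and $\TSS(I)=\sum_{i\in I}(Y_i-\bar Y_I)^2$. For a cut of $I$ into $J$ and $I\setminus J$, put
\[
Z(I,J)=\sqrt{\frac{|J|\,|I\setminus J|}{|I|}}\left(\bar Y_J-\bar Y_{I\setminus J}\right).
\]
We call $|Z(I,J)|$ the \textit{score} of the cut. Its square is the decrease in the sum of squares, that is, $|I|$ times the CART criterion.

\subsubsection{Tree algorithms}

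\textbf{Algorithm (A)}: CART step, with subsample size $a$, \texttt{mtry} $\nu$, minimum leaf size $q$ and maximum depth $H\le\infty$:
\begin{enumerate}
\item Draw $a$ rows without replacement.
\item At each node with at least $2q$ rows and depth less than $H$, draw a uniformly random ordered list of $\nu$ distinct features. These features are \textit{offered} at the node.
\item Among the cuts on offered features that leave at least $q$ rows on each side, take one with the largest score. Ties go to the feature listed first, then to the lowest threshold.
\end{enumerate}

\textbf{Algorithm (B)}: Pooled Grafting, with $M$ trees, level $\eta\in(0,1)$ and a fixed integer $K\ge1$:
\begin{enumerate}
\item Grow $M$ independently randomised trees by Algorithm (A).
\item \textit{Flag} feature $j$ if some tree splits a node $I$ on $j$, no ancestor of $I$ is split on $j$, and $Z(I,J)^2>\eta\,\TSS(I)$. Let $\hat S$ be the set of flagged features.
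\item Prune each tree to at most $K$ leaves, by any rule that uses only that tree and its subsample. Intersect each leaf with the dyadic grid of side $2^{-\kappa}$ in the features $\hat S$, where $\kappa=\lceil(\log_2n)/(2+|\hat S|)\rceil$.
\item In each cell, predict the mean response of the tree's out-of-bag rows, or $0$ if there are none. Let $\hat m_n$ be the average over the trees.
\end{enumerate}

Step 2 reads off numbers that CART has already computed. Selecting features with a forest and then refitting is established practice \cite{genuer}. Wager and Walther \cite{ww} use a threshold on the gain to admit features in a modified forest.

\subsection{Pooled grafting, theoretical results}

We begin with the population. Let a cut on feature $j$ divide a box $B\subseteq[0,1]^S$ into $B^-$ and $B^+$, both of positive mass. For a function $f$ with $\mu$-averages $\bar f_{B^\pm}$, put
\[
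\Delta_f=\sqrt{\frac{\mu(B^-)\mu(B^+)}{\mu(B)}}\left(\bar f_{B^-}-\bar f_{B^+}\right).
\]
Let $\mu(B)>2\gamma>0$. The cut is \textit{$\gamma$-admissible} if $\mu(B^\pm)\ge\gamma$. It is \textit{$\gamma$-greedy} if it maximises $|\Delta_m|$ among the $\gamma$-admissible cuts of $B$ on the same feature. A \textit{$\gamma$-path} is a sequence $[0,1]^S=B_0\supset\dots\supset B_d$ in which $B_l$ is a child of $B_{l-1}$ under a $\gamma$-greedy cut on some feature $j_l$. The path \textit{exposes} $j_d$ if this feature was not cut earlier and the last cut has $\Delta_m\ne0$. Let $S_*$ be the set of features exposed by some $\gamma$-path, for some $\gamma>0$.

\textbf{Theorem 1}: \textit{For every $\mu$ with atomless marginals and every bounded measurable $m$, the set $S_*$ is sufficient.}

A path chooses its features, but it chooses positions only among tied maximisers. The next two theorems show that the empirical algorithm follows every exposing path somewhere.

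\subsubsection{Many shallow trees}

\textbf{Theorem 2}: \textit{Let Assumptions 1 and 2 hold and fix $\rho\in(0,1)$. There is a constant $C$, depending only on $\rho$ and the law of $(X^S,Y)$, with the following property. If $\nu\le p-s$, $H=\lceil1/\eta\rceil$ and}
\[
\eta\le1/C,\qquad q\ge\eta^{-C}\lambda,\qquad Cq\le a\le\rho n,\qquad e^{\eta q/4}\le M\le e^{\eta q/2},
\]
\textit{then}
\[
\p\left(S_*\subseteq\hat S\subseteq S\right)\ge1-\frac1{np}.
\]

\textbf{Remark 1}: \textit{Take $\eta=1/C$ and $q=\lceil\eta^{-C}\lambda\rceil$. Then the trees have bounded depth, their number is polynomial in $np$, and a constant multiple of $\log p$ observations is enough. The upper bound on $M$ only guards against false flags. The usual choices $\nu\approx p/3$ and $\nu\approx\sqrt p$ are covered for large $p$.}

\subsubsection{One deep tree}

The many nodes of a deep tree can take the place of many trees.

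\textbf{Theorem 3}: \textit{Let Assumptions 1 and 2 hold, with mutually independent nuisance features. There is a constant $C$, depending only on the law of $(X^S,Y)$, with the following property. Let $p\to\infty$, $H=\infty$, $\nu\le p^\theta$ for a fixed $\theta\in[0,1)$, and}
\[
\eta\le1/C,\qquad \eta q/\lambda\to\infty,\qquad q\le\lambda^{1+o(1)},\qquad p^C\le a\le n\le p^{O(1)}.
\]
\textit{Then $\p(S_*\subseteq\hat S\subseteq S)\to1$ for $M=1$, and for every $M\le e^{\eta q/2}$.}

\subsubsection{Consistency of Algorithm (B)}

\textbf{Theorem 4}: \textit{Let $\log p=o(n)$, $\nu\le p-s$ and $a=\lfloor\rho n\rfloor$ with $\rho\in(0,1)$ fixed. Choose any $\omega\to\infty$ with $\omega\lambda=o(n)$, and set}
\[
q=\lceil\omega\lambda\rceil,\qquad\eta=1/\log\omega,\qquad H=\lceil1/\eta\rceil,\qquad M=\lceil e^{\eta q/3}\rceil.
\]
\textit{Then, for every sparse model,}
\[
\ex{(\hat m_n(X)-m(X))^2}\to0.
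\]
\textit{If $\mu$ has a positive density and $m$ is Lipschitz, the error is $O(n^{-2/(2+s)})$. Under the conditions of Theorem 3 instead, with $a\le\rho n$, both conclusions hold in probability for the integrated squared error.}

\textbf{Remark 2}: \textit{Since $\omega$ may grow arbitrarily slowly, $M$ need only be barely superpolynomial. When $S$ is the only sufficient set, $\hat S=S$ with probability tending to one. Any regressor trained on the columns $\hat S$, such as a kernel estimator, then coincides with the same regressor trained by someone who knows $S$.}

\section{Examples}

In this section all features are independent and uniform, and the noise is standard normal.

Let $\chi(x)=\mathrm{sign}(x^{(1)}-\frac12)\,\mathrm{sign}(x^{(2)}-\frac12)$ be the checkerboard. All cuts of the root are tied, so the cut at $x^{(1)}=\frac12$ is greedy, and the next cut exposes feature 2.

Stripes as in \cite{bdl} behave differently. If they accumulate beside an interval on which the marginal effect is flat, unconstrained greedy cuts may remove them one at a time and never enter the interval. A $\gamma$-greedy cut removes mass at least $\gamma$, so at most $1/\gamma$ cuts clear them. This is the role of the leaf size in Theorem 1.

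The next theorem shows that the growth condition is optimal, that pooling is needed, that $\nu$ must be restricted, and that no fixed polynomial number of trees serves all models.

\textbf{Theorem 5}: \textit{Let $n,p\to\infty$.}
\begin{enumerate}
\item[(a)] \textit{If $\log p\neq o(n)$, there is $b>0$ such that no estimator is consistent uniformly in $j$ for $m(x)=b\,\mathrm{sign}(x^{(j)}-\frac12)$.}
\item[(b)] \textit{Let $m=\chi$ and $p\ge n^2$. For every tuning, a given tree splits on feature 1 or 2 with probability at most $2n/(p-1)$. The ordinary forest, which averages leaf means, has error at least $1-o(1)$ for every $M$.}
\item[(c)] \textit{Let $m(x)=\chi(x)+x^{(3)}$ and $\nu=p$. If $H$ is fixed, $\lambda\le q=o(a)$ and $M\le e^q$, then $\p(1\in\hat S)\to0$.}
\item[(d)] \textit{For every integer $d\ge1$ there is a smooth $m$ that depends on exactly the features $1,2,3$ and has the following property. If $\nu\le\sqrt p$, $H=\lceil1/\eta\rceil=o(\log p)$, $\eta^2q/\lambda\to\infty$ and $M\le p^d$, then $\p(3\in\hat S)\to0$.}
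\end{enumerate}

Part (b) and Theorem 4 apply to the same trees. Their average is asymptotically no better than a constant, yet a few of them identify the signal, and the graft passes this on to the rest.

\section{Conclusion and future work}

A CART forest selects a sufficient set of features in every sparse model, and grafting turns this into consistency up to the limit $\log p=o(n)$. The results are theoretical: the constants are not optimised and no simulations are reported. The proofs do not cover bootstrap resampling, leaves of bounded size, or a growing number of features that are correlated with the signal. It is also open whether Theorem 3 holds for $\nu=p/3$, and how many trees a given model really needs.

\begin{thebibliography}{99}
\bibitem{behr} M.~Behr, Y.~Wang, X.~Li and B.~Yu. Provable Boolean interaction recovery from tree ensemble obtained via random forests. {\em PNAS}, 119, 2022.
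\bibitem{bdl} G.~Biau, L.~Devroye and G.~Lugosi. Consistency of random forests and other averaging classifiers. {\em JMLR}, 9:2015--2033, 2008.
\bibitem{blum} R.~Blum, M.~Hiabu, E.~Mammen and J.~T. Meyer. Consistency of random forest type algorithms under a probabilistic impurity decrease condition. arXiv:2309.01460.
\bibitem{breiman} L.~Breiman. Random forests. {\em Machine Learning}, 45:5--32, 2001.
\bibitem{cart} L.~Breiman, J.~Friedman, R.~Olshen and C.~Stone. {\em Classification and Regression Trees}. Wadsworth, 1984.
\bibitem{chi} C.-M. Chi, P.~Vossler, Y.~Fan and J.~Lv. Asymptotic properties of high-dimensional random forests. {\em Annals of Statistics}, 50, 2022.
\bibitem{cd} L.~Comminges and A.~Dalalyan. Tight conditions for consistency of variable selection in the context of high dimensionality. {\em Annals of Statistics}, 40, 2012.
\bibitem{genuer} R.~Genuer, J.-M. Poggi and C.~Tuleau-Malot. Variable selection using random forests. {\em Pattern Recognition Letters}, 31:2225--2236, 2010.
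\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. {\em JASA}, 58:13--30, 1963.
\bibitem{kt21} J.~Klusowski and P.~Tian. Nonparametric variable screening with optimal decision stumps. {\em AISTATS}, 2021.
\bibitem{kt24} J.~Klusowski and P.~Tian. Large scale prediction with decision trees. {\em JASA}, 119, 2024.
\bibitem{lt} M.~Ledoux and M.~Talagrand. {\em Probability in Banach Spaces}. Springer, 1991.
\bibitem{louppe} G.~Louppe, L.~Wehenkel, A.~Sutera and P.~Geurts. Understanding variable importances in forests of randomized trees. {\em NeurIPS}, 2013.
\bibitem{sbv} E.~Scornet, G.~Biau and J.-P. Vert. Consistency of random forests. {\em Annals of Statistics}, 43:1716--1741, 2015.
\bibitem{sutera} A.~Sutera, C.~Ch\^atel, G.~Louppe, L.~Wehenkel and P.~Geurts. Random subspace with trees for feature selection under memory constraints. arXiv:1709.01177.
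\bibitem{sz} V.~Syrgkanis and M.~Zampetakis. Estimation and inference with trees and forests in high dimensions. {\em COLT}, 2020.
\bibitem{tkb} Y.~S. Tan, J.~Klusowski and K.~Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.
\bibitem{vw} A.~van der Vaart and J.~Wellner. {\em Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{venk} E.~S. Venkatraman. {\em Consistency results in multiple change-point problems}. PhD thesis, Stanford University, 1992.
\bibitem{ww} S.~Wager and G.~Walther. Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.
\bibitem{waltz} N.~Waltz. Grafting: Making random forests consistent. arXiv:2403.06015, 2024.
\end{thebibliography}

\appendix
\section*{Appendix}

The letter $B$ always denotes a box in the signal features, and $\one_B(X_i)$ means $\one\{X_i^S\in B\}$. Integrals are with respect to $\mu$. We attach an independent list of features in advance to every position in the infinite binary tree. The inequalities of Hoeffding, Bernstein and Vapnik--Chervonenkis (VC) are used in their standard forms \cite{vw}.

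To \textit{delete} a feature $j$ is to grow the tree with $j$ struck from every list, stopping at an empty list. A node with no ancestor split on $j$ is also a node of the tree with $j$ deleted. This device is related to the coupling in \cite{tkb}.

\subsection*{Properties of the CART criterion}

$Z(I,J)$ is the inner product of the responses with a unit vector that has sum zero and is constant on $J$ and on $I\setminus J$. Let $J\subset P\subset I$. The vector of $(I,J)$ lies in the span of those of $(I,P)$ and $(P,J)$, which are orthonormal. Its inner product with the first of them is $\{|J|\,|I\setminus P|/(|P|\,|I\setminus J|)\}^{1/2}$. Hence
\begin{equation}\label{eq:inner}
|Z(I,J)|\le\sqrt{|J|/|P|}\;|Z(I,P)|+|Z(P,J)|.
\end{equation}
In the same way, for $P\subset J\subset I$,
\begin{equation}\label{eq:outer}
|Z(I,J)|\le\sqrt{|P|/|J|}\;|Z(I,P)|+|Z(I\setminus P,J\setminus P)|.
\end{equation}

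\textbf{Lemma 1}: \textit{Fix the responses in $I$, order $I$ uniformly at random, and let $J_k$ be the first $k$ rows.}

\textit{(a) If $q\le k\le|I|-q$ and $\TSS(I)>0$, then $\p(|Z(I,J_k)|\ge x)\le2(|I|+1)\exp\{-qx^2/\TSS(I)\}$.}

\textit{(b) Suppose that the average of $e^{|Y_i|}$ over $I$ is at most $C_0$, and that $\TSS(I)/|I|\le V$ with $V\ge1$. For $0<\delta\le\frac12$ and $k_0\ge1$, with $C'$ depending only on $C_0$,}
\[
\p\Big(\max_{k_0\le k\le\delta|I|}|Z(I,J_k)|\ge x\Big)\le\frac{C'\log|I|}{\delta}\exp\left\{-\frac{(1-\delta)^2x^2}{2(V+C'x/\sqrt{k_0})}\right\}.
\]

\textit{Proof.} Let $T_k=\sum_{i\in J_k}(Y_i-\bar Y_I)$, so that $Z(I,J_k)^2=T_k^2|I|/\{k(|I|-k)\}$.

(a) The event implies $T_k^2\ge qx^2/2$. Select rows independently with probability $k/|I|$ and apply Hoeffding's inequality. Then condition on selecting exactly $k$ rows, which has probability at least $1/(|I|+1)$.

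(b) Cover the range of $k$ by $O(\delta^{-1}\log|I|)$ blocks $[k_1,(1+\delta)k_1]$. In such a block the event implies $|T_k|/k\ge(1-\delta)x/\sqrt{k_1}$. The sequence $T_k/k$ is a reverse martingale, so Doob's inequality bounds the probability by the Chernoff bound for $T_{k_1}$. The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement \cite[Theorem 4]{hoeffding}. Bernstein's bound for the latter gives the claim. $\square$

By symmetry, (b) also holds for cuts counted from the other end.

\subsection*{Proofs}

\textbf{Theorem 1}: Call $B'$ \textit{reachable} from $B$ if, for every sufficiently small $\gamma$, finitely many $\gamma$-greedy cuts lead from $B$ to $B'$, up to a null set. The cuts may depend on $\gamma$, but $B'$ does not. Reachability is transitive.

Fix a box $B$ of positive mass and a feature $j$. Transform $x^{(j)}$ by its conditional distribution function in $B$. The boxes obtained by cutting $B$ on $j$ become subintervals of $[0,1]$. Up to constant factors, which we absorb, mass becomes length and $\Delta_m$ becomes $\Delta_f$ for a bounded function $f$ on $[0,1]$.

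(1) \textit{If $f$ is a.e.\ constant on $[\alpha,\beta]$, then every compact subinterval of $(\alpha,\beta)$ with positive length is reachable.}

Start from $[0,1]$. We maintain a current interval $[x,y]\supseteq[\alpha+\gamma,\beta-\gamma]$. Unless $[x,y]\subseteq[\alpha,\beta]$, we claim that some $\gamma$-greedy cut lies outside $(\alpha+\gamma,\beta-\gamma)$. The admissible cuts in $[\alpha,\beta]$ form the interval
\[
U=[\max(\alpha,x+\gamma),\ \min(\beta,y-\gamma)].
\]
For a cut at $u\in U$, $|\Delta_f|$ has the form $|c_1+c_2u|/\sqrt{(u-x)(y-u)}$. This is a nonnegative convex function divided by a positive concave one, so its maximum over $U$ is attained at an endpoint. (This fact is familiar from binary segmentation \cite{venk}.)

If $x<\alpha$ and $y>\beta$, both endpoints of $U$ lie outside $(\alpha+\gamma,\beta-\gamma)$. If $x\ge\alpha$ and $y>\beta$, then $f$ is constant on $[x,\beta]$, so $|\Delta_f|$ is a multiple of $\sqrt{(u-x)/(y-u)}$ on $U$. It is then maximised at the right endpoint, which is at least $\beta-\gamma$. The remaining case is symmetric, and the claim follows.

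Make such a cut and keep the child that contains $[\alpha+\gamma,\beta-\gamma]$. Each step removes length at least $\gamma$, so eventually $[x,y]\subseteq[\alpha,\beta]$. Now every admissible cut is greedy. For small $\gamma$, two more cuts give the required subinterval.

(2) \textit{For every $\delta\in(0,1)$, all but a fraction $2\delta$ of the mass of $B$ is covered by finitely many disjoint boxes that are reachable by cuts on $j$ and have $j$th side at most $\delta$.}

Grow an infinite tree on $[0,1]$ by cutting each interval at an unconstrained maximiser of $|\Delta_f|$. An interior maximiser exists, because $\Delta_f$ is continuous and tends to $0$ at both ends. Every node of this tree is reachable. By Bessel's inequality, the maximal values of $|\Delta_f|$ tend to $0$ along each branch. If a branch decreases to an interval of positive length, then by continuity every cut of that interval has $\Delta_f=0$, so $f$ is a.e.\ constant on it. (This limiting argument is as in \cite{sbv}.)

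At most $\delta^{-2}$ nodes of length at least $\delta^2$ can be pairwise disjoint, so such nodes lie on finitely many branches. At a large enough depth, therefore, each node is either shorter than $\delta^2$ or as close as we like to the limit interval of one of these branches. Replace the nodes of the second kind by short subintervals of their limits, using (1). This gives finitely many reachable intervals of length at most $\delta^2$, with disjoint interiors and total length at least $1-\delta^2$. At most $1/\delta$ of them are longer than $\delta$ in the original coordinate. Discarding these proves (2).

(3) Apply (2) to the features of $S_*$ in turn. We obtain a finite family $\mathcal{B}_\delta$ of disjoint boxes with total mass at least $1-2s\delta$. They are reachable from the root by cuts on $S_*$ alone, and their sides in $S_*$ are at most $\delta$.

Let $S\setminus S_*=\{i_1,\dots,i_k\}$ and $B\in\mathcal{B}_\delta$. Every cut of $B$ on $i_1$ has $\Delta_m=0$, since otherwise $i_1$ would be exposed. So for every $z_1$, the box $B\cap\{x^{(i_1)}\le z_1\}$ is either null, or reachable with the same average of $m$ as $B$. Repeating this with $i_2,\dots,i_k$ gives
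\[
\int_{B\cap O}(m-\bar m_B)=0\qquad\text{for every }O=\{x^{(i_1)}\le z_1,\dots,x^{(i_k)}\le z_k\}.
\]
Put $\Pi_\delta f=\sum_{B\in\mathcal{B}_\delta}\bar f_B\one_B$ and $m_*=\ex{m(X)|X^{S_*}}$, so that $\Pi_\delta m=\Pi_\delta m_*$. For every bounded function $g$ of $x^{S_*}$ we have shown that $\int(m-\Pi_\delta m_*)(\Pi_\delta g)\one_O=0$. The operators $\Pi_\delta$ are contractions in $L^2(\mu)$. As $\delta\to0$ they converge to the identity on continuous functions of $x^{S_*}$, and hence on all square integrable ones. Thus $\int(m-m_*)g\one_O=0$ for all $g$ and $O$, which gives $m=m_*$ almost everywhere. $\square$

\medskip
For Theorems 2 and 3, fix $j\in S_*$ and a $\gamma$-path $B_0,\dots,B_d$ that exposes it, with cuts $(j_l,z_l)$. Put $N=\lceil q/\gamma\rceil$. The path may use ties. The next lemma shows that an arbitrarily small perturbation of $m$ resolves all of them in its favour.

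\textbf{Lemma 2}: \textit{There is a bounded function $\varphi$ with $\int\varphi=1$, and for every $C_1$ a constant $c>0$, with the following property. Let $0<\eps\le1$ and $1/N\le e_0\le c\eps^{d+1}$. Let $P'$ be a node of depth at most $H-d$ with no ancestor split on a signal feature. Suppose that:}
\begin{enumerate}
\item[(i)] \textit{$\sum_{i\in P'}Y_i^2\le C_1N$ and, for every $B$,}
\[
\Big|\frac1N\sum_{i\in P'}\one_B(X_i)-\mu(B)\Big|+\Big|\frac1N\sum_{i\in P'}Y_i\one_B(X_i)-\int_B(m+\eps\varphi)\Big|\le e_0;
\]
\item[(ii)] \textit{starting at $P'$ and turning left or right as the path does, the $l$th list contains $j_l$ and no other signal feature, for $l=1,\dots,d$;}
\item[(iii)] \textit{the nuisance features in these lists have best score below $\eps\sqrt N/2$ on every set $\{i\in P':X_i^S\in B\}$.}
\end{enumerate}
\textit{Then $j$ is flagged whenever $\eta<c$.}

\textit{Proof.} For a cut of $B_{l-1}$ on $j_l$ at $z$, write $\Delta_f(z)=\langle f,\psi_z\rangle$. Here $\psi_z$ has unit norm and mean zero in $L^2(\mu)$, and is constant on each child. Let $\psi_l$ be the function of the $l$th cut of the path. Reversing all signs at step $l$ if necessary, assume $\langle m,\psi_l\rangle\ge0$. The functions $\psi_l$ are bounded and orthonormal, and $\psi_1,\dots,\psi_{l-1}$ are constant on $B_{l-1}$.

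For $\gamma$-admissible $z$, let $w(z)$ be the mass of the part of $B_{l-1}$ between $z$ and $z_l$. If the two cuts have relative left masses $u\le u'$, then
\[
0\le\langle\psi_z,\psi_l\rangle=\sqrt{\frac{u(1-u')}{u'(1-u)}}\le1-\frac{w(z)}2.
\]
For $k>l$ we have $|\langle\psi_k,\psi_z\rangle|\le\|\psi_k\|_\infty\|\psi_z-\psi_l\|_1\le C_2w(z)$, with $C_2$ depending only on the path. Choose $b_d,\dots,b_1$ in this order by $b_l=2+2C_2\sum_{k>l}b_k$, and set $\varphi=1+\sum_lb_l\psi_l$. Then $\Delta_\varphi(z_l)=b_l$ and $|\Delta_\varphi(z)|\le b_l-w(z)$. Since $z_l$ is greedy for $m$,
\begin{equation}\label{eq:margin}
|\Delta_{m+\eps\varphi}(z)|\le\Delta_{m+\eps\varphi}(z_l)-\eps w(z),\qquad\Delta_{m+\eps\varphi}(z_l)\ge\Delta_m(z_l)+2\eps.
\end{equation}

We show by induction that the tree splits on $j_1,\dots,j_l$ and reaches a box whose symmetric difference with $B_l$ has mass at most $e_l=(C_3/\eps)^le_0$, for a constant $C_3$. Assume this for $l-1$.

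The quantity $Z/\sqrt N$ is a function of the counts and response sums of the two children, divided by $N$. This function is Lipschitz on bounded sets where both normalised counts are at least $\gamma/2$. By (i), the score divided by $\sqrt N$ is therefore within $O(e_{l-1})$ of $|\Delta_{m+\eps\varphi}(z)|$, for every cut $z$ on $j_l$ that the algorithm allows. Measure distance between cuts by mass. Each allowed cut is within $O(e_{l-1})$ of a $\gamma$-admissible one. Since $\mu(B_{l-1})>2\gamma$, some allowed cut is also within $O(e_{l-1})$ of $z_l$.

By \eqref{eq:margin}, the best cut $\hat z$ on $j_l$ thus satisfies $\eps w(\hat z)=O(e_{l-1})$. For small $c$, its score is at least $\sqrt N(\Delta_m(z_l)+\eps)$. By (ii) and (iii) it is chosen, which completes the induction. The last split is the first on $j$ along its branch, and it has $Z^2/\TSS\ge\Delta_m(z_d)^2/C_1>0$. $\square$

\medskip
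We produce the perturbation by a change of measure. Let $\zeta=Y-m(X)$, and let $\zeta'$ be $\zeta$ clipped at a level so large that $\ex{\zeta\zeta'|X}\ge\sigma^2/2$. Then $\xi=(\zeta'-\ex{\zeta'|X})/\ex{\zeta\zeta'|X}$ is a bounded function of $(X^S,Y)$ with $\ex{\xi|X}=0$ and $\ex{\xi Y|X}=1$. Put
\[
h=\eps\,\varphi(X^S)\,\xi,
\]
and write $h_i$ for its value on row $i$. Multiplying the law of $(X^S,Y)$ by $1+gh$, for a constant $g$ and small $\eps$, keeps $\mu$ and changes $m$ to $m+g\eps\varphi$.

To \textit{tilt} a uniform variable at level $u$ by $h_i$ is to give $[0,u]$ probability $u(1+h_i)$, keeping the variable uniform on either side of $u$. The Kullback--Leibler divergence from the uniform law is at most $uh_i^2/(1-u)$. For any laws $\Q,\p$ and event $G$, the data processing inequality gives
\begin{equation}\label{eq:kl}
\Q(G)\ge\tfrac12\quad\Longrightarrow\quad\p(G)\ge\tfrac14\exp\{-2\,\mathrm{KL}(\Q\|\p)\}.
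\end{equation}

\textbf{Theorem 2}: Implied constants depend only on $\rho$ and the law of $(X^S,Y)$. The constant $C$ is chosen last.

(1) \textit{No nuisance feature is flagged.} Fix a tree. Condition on the collection of signal parts $(X_i^S,Y_i)$ and on the collection of nuisance parts of its subsample. The matching between them is uniformly random. A node and its left child under a nuisance cut have the form $A\cap J$ and $A\cap J'$. Here $A$ is cut out of the signal parts by a box, and $J'\subseteq J$ are cut out of the nuisance parts by at most $H$ thresholds. There are $e^{O(H\lambda)}$ such triples. Given the signal parts in $A\cap J$ and the size of $A\cap J'$, the latter is a uniformly random subset of the former. By Lemma 1(a), the probability of a false flag in the forest is at most $Me^{O(H\lambda)-\eta q}\le e^{-3\lambda}$.

(2) \textit{A tilted subsample.} Fix $j\in S_*$ and a nuisance feature $r$, which we may assume uniform. Take $\eps=\eta$, $u=N/a\le\frac14$ and $\varrho=a/n$. Generate the subsample $v$ as the $a$ rows with the smallest of $n$ independent uniform keys $V_i$. Define $\Q$ by keeping the law of the data and, for each row with $X_i^{(r)}\le u$, tilting $V_i$ at level $\varrho$ by $h_i$. Under $\Q$ the rows with their keys are independent, with density $1+g_ih_i$, where
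\[
g_i=\one\{X_i^{(r)}\le u\}\,\frac{\one\{V_i\le\varrho\}-\varrho}{1-\varrho}.
\]
Since $\ex{h}=0$, the nuisance features and keys keep their joint law. Given them, the pairs $(X_i^S,Y_i)$ are independent, with design $\mu$, regression functions $m+g_i\eps\varphi$, and uniformly sub-Gaussian errors.

Let $P=\{i\in v:X_i^{(r)}\le u\}$. Let $G$ be the event that $|P|=N+O(\sqrt{N\lambda})$ and that the following bounds hold, for every $B$ and every $J\subseteq v$ cut out by at most two nuisance thresholds:
\begin{equation}\label{eq:typical}
\begin{aligned}
\sum_{i\in J}\one_B(X_i)&=|J|\mu(B)+O\big(\sqrt{\lambda(|J|\vee N)}\big),\qquad\sum_{i\in J}Y_i^2=O(|J|\vee N),\\
\sum_{i\in J}Y_i\one_B(X_i)&=|J|\int_Bm+\eps|J\cap P|\int_B\varphi+O\big(\sqrt{\lambda(|J|\vee N)}\big).
\end{aligned}
\end{equation}
With suitable constants, $\Q(G)\ge1-e^{-3\lambda}$. Indeed, $|P|$ is binomial with mean $N$. By Bernstein's inequality, $O(\sqrt{a\lambda})$ rows of $v$ have $V_i>\varrho$, and $O(\sqrt{N\lambda})$ of these lie in $P$. On the other rows of $v$, $g_i=\one\{i\in P\}$. There are $e^{O(\lambda)}$ sets $J$, and boxes have $e^{O(\lambda)}$ traces on $v$. So \eqref{eq:typical} follows from the VC inequality, the tail bounds for the errors and a union bound.

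(3) \textit{On $G$, suitable lists flag $j$.} Suppose that the root is offered $r$ and no signal feature, and that the lists below both of its children satisfy (ii). Since $\nu\le p-s$, each of these $2d+1$ lists is as required with probability at least $p^{-s-1}$.

Let $Z_P(J)$ be $Z(v,J)$ computed with the responses $\one\{i\in P\}$. By \eqref{eq:typical}, every allowed nuisance cut of the root has $Z(v,J)=\eps Z_P(J)+O(\sqrt\lambda)$. The cut $J=P$ is allowed, and $Z_P(P)^2\asymp N$ is the whole sum of squares of the indicator. The chosen cut therefore has $|Z_P(J)|\ge Z_P(P)-O(\sqrt\lambda/\eps)$, and it leaves the indicator a residual sum of squares of $O(\sqrt{N\lambda}/\eps)$.

A child with $x$ rows in $P$ and $y$ rows outside contributes $xy/(x+y)\ge\min(x,y)/2$ to this residual. Both $P$ and $v\setminus P$ have at least $N/2$ rows, so the two children have different majorities. Hence one child $P'$ satisfies
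\[
|P'\triangle P|=O(\sqrt{N\lambda}/\eps).
\]
Now \eqref{eq:typical} gives (i) with $e_0\asymp\sqrt{\lambda/N}/\eps$. It also shows that, for an allowed nuisance cut of $\{i\in P':X_i^S\in B\}$, the mean response on each side is within $O(\sqrt{\lambda/N})$ of the average of $m+\eps\varphi$ over $B$. Such a cut has score $O(\sqrt\lambda)$. Since $\lambda/N\le\eps^C$, Lemma 2 applies when $C$ is large.

(4) \textit{Removing the tilt.} The data have the same law under $\Q$ and $\p$. Outside a set of data of probability $O(e^{-3\lambda})$, we therefore have $\Q(G|\text{data})\ge\frac12$, and at most $2un$ rows have $X_i^{(r)}\le u$. For such data the divergence between the two laws of the keys is $O(un\varrho\eps^2)=O(\eta^2q)$. By \eqref{eq:kl}, each tree flags $j$ with conditional probability at least
\[
\exp\{-O(\eta^2q)-O(\lambda)\}\ge e^{-\eta q/8}.
\]
The trees are conditionally independent, so all $M$ fail with probability at most $\exp(-e^{\eta q/8})$. A union bound over $j\in S_*$ completes the proof. $\square$

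\medskip
\textbf{Theorem 3}: We may assume that $\mathrm{Var}(Y)=1$ and that the nuisance features are uniform. Note that $\lambda\asymp\log p$ and $q/\log p\to\infty$.

(1) \textit{No nuisance feature is flagged.} A node at which a nuisance feature could be flagged belongs to the tree with that feature deleted. This tree has at most $2a$ nodes and is independent of the deleted column. By Lemma 1(a), the probability of a false flag is $O(Mpa^3e^{-\eta q})\to0$.

It remains to show that the first tree flags a given $j\in S_*$. Put $\eps^2=A(\log p)/N$, where $A$ is a large constant depending only on the law. Then $\eps\to0$ and $1/\eps=N^{o(1)}$.

Call a set of rows \textit{regular} if its averages of $Y^2$, $e^{2|Y|}$, $\one_B$, $Y\one_B$, $h\one_B$ and $Yh\one_B$ are within $p^{-1/2}$ of their expectations, for all $B$. With probability tending to one, every set of at least $p^3$ rows cut out by nuisance thresholds is regular. To see this, condition on the nuisance columns, which determine at most $(a+1)^{2p}$ such sets. Truncate $|Y|$ at $(\log p)^{2/3}$, which has a negligible effect and bounds all the functions by $p^{o(1)}$. The VC inequality then gives failure probability $\exp(-p^{2-o(1)})$ for each set.

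(2) \textit{Balanced splits are not too rare.} Fix $0<\delta<(1-\theta)/24$ and put $t^2=2(\log\nu+10\delta\log p)$. A cut is \textit{balanced} if each side has at least a fraction $\delta$ of the rows. A feature whose best cut has score above $t$ is \textit{good} at the node if that cut is balanced, and \textit{bad} otherwise. For a regular node $I$ with $|I|\ge p^3$ and an independent uniform column,
\begin{equation}\label{eq:goodbad}
\p(\text{bad})\le\nu^{-1}p^{-5\delta},\qquad\p(\text{good})\ge\nu^{-1}p^{-10\delta-o(1)}.
\end{equation}
The first bound is Lemma 1(b) with $V=1+o(1)$ and $k_0=q$.

For the second, consider the cut at threshold $\frac12$. Its score is at least $|I|^{-1/2}|\sum_i\pm(Y_i-\bar Y_I)|$, with independent fair signs. We use Kolmogorov's lower bound \cite[Lemma 8.1]{lt}: a sum of independent centred terms of size $o(1/t)$, with total variance one, exceeds $t\to\infty$ with probability at least $e^{-(1+o(1))t^2/2}$. So with probability at least $\nu^{-1}p^{-10\delta-o(1)}$, this cut has score above $t$ and both halves have at least $|I|/3$ rows. Given the halves, their internal orders are uniform. By Lemma 1(b), with conditional probability $1-o(1)$, all allowed cuts within a half have score below $t/4$. By \eqref{eq:inner}, every unbalanced cut of $I$ then scores less than the cut at $\frac12$. This proves \eqref{eq:goodbad}.

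(3) \textit{Exploring the top of the tree.} Put $D=\lceil p^{12\delta}\rceil$, so that $D^2\nu/p\to0$. Call a feature \textit{used} at a node if an ancestor is split on it. Call a nuisance feature \textit{fresh} if no ancestor was offered it.

Reveal all $(X_i^S,Y_i)$ and explore from the root. A node with fewer than $p^5$ rows is a \textit{target} and is not explored further. At any other node, reveal its list and the entries on its rows of the offered features that are not fresh. Abandon the node if
\begin{itemize}
\item it is not regular, or has depth $D$; or
\item it is offered a signal feature, a used feature, or fewer than $\nu/2$ fresh features; or
\item an offered feature that is not fresh is bad.
\end{itemize}
Otherwise reveal the entries on its rows of the offered fresh features, split it, and explore its children. Let $\mathcal{F}$ be all that is revealed. Given $\mathcal{F}$, the unrevealed entries and lists are independent and have their original laws.

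We claim that a given row ends in an abandoned node with probability $o(1)$. Irregularity was dealt with in (1). The second condition occurs on the row's path with probability $O(D^2\nu/p)$. For the third, fix an unused feature and delete it. It is offered at two given steps of the path with probability at most $(\nu/p)^2$, and its column is independent of the path. By \eqref{eq:goodbad}, the sum over features and steps is at most $pD^2(\nu/p)^2\nu^{-1}\to0$.

It remains to bound the depth. At a node that is not abandoned, the split is balanced if some fresh feature is good and none is bad. By \eqref{eq:goodbad}, this has conditional probability at least $p^{-11\delta}$. A path has at most $\delta^{-1}\log a$ balanced splits, so the expected number of steps is at most $p^{11\delta}\delta^{-1}\log a=o(D)$. This proves the claim.

Targets with fewer than $p^3$ rows contain at most a fraction $p^{-2}$ of the rows at each depth. So a given row lies in a regular target with at least $p^3$ rows with probability $1-o(1)$.

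(4) \textit{Tilting one target.} Let $v$ be such a target, and let $r$ be its fresh feature of lowest index. Given $\mathcal{F}$, define $\Q_v$ by tilting each $X_i^{(r)}$, $i\in v$, at level $u=N/|v|$ by $h_i$. The divergence is $O(\eps^2N)=O(A\log p)$. Let $P'$ be the left child of the best cut on $r$. Let $G_v$ be the event that
\begin{itemize}
\item this cut has score at least $\eps\sqrt N/2$, and $P'$ satisfies (i) with $e_0=N^{-1/4}$; and
\item every unused nuisance feature other than $r$ has best score below $\eps\sqrt N/2$ on $v$ and on all sets $\{i\in P':X_i^S\in B\}$.
\end{itemize}

The first part has $\Q_v$-probability $1-o(1)$. The set $P=\{i\in v:X_i^{(r)}\le u\}$ includes rows independently with probabilities $u(1+h_i)$. By the VC maximal inequality, its counts and response sums over boxes are uniformly within $O_P(\sqrt N)$ of their means. So by regularity, with probability $1-o(1)$, $P$ satisfies (i) with error $N^{-1/3}$, and $\sum_{i\in P}e^{|Y_i|}=O(N)$ by Chebyshev's inequality. In that case $Z(v,P)=(1+o(1))\eps\sqrt N$.

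The orders within $P$ and $v\setminus P$ are uniform. By Lemma 1(b) with $k_0=1$, with probability $1-o(1)$ every cut within either set has score at most $N^{1/6}$. Then \eqref{eq:inner} and \eqref{eq:outer} give $|P'\triangle P|\le N^{2/3+o(1)}$. By Markov's inequality for $e^{|Y|}$, the responses in $P$ and in the next $N$ rows are $O(\log N)$ with probability $1-o(1)$. Hence (i) passes from $P$ to $P'$.

For the second part, we average over $\mathcal{F}$, taking $v$ to be the target of a given row. Fix a nuisance feature $r'$. Repeat the construction of $v$, $r$ and $P'$ in the tree with $r'$ deleted, without abandoning any node, and draw the tilted entries from the same auxiliary randomness. These objects are independent of the column $r'$. They coincide with the original ones when the target exists, $r'$ is unused and $r'\ne r$. On the event that $v$ is regular and the first part holds, apply Lemma 1(b) to $v$, and Lemma 1(a) to the $N^{O(1)}$ subsets of $P'$. For large $A$, the feature $r'$ violates the second part with probability at most $p^{-2}$. The sum over $r'$ tends to zero.

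(5) \textit{Conclusion.} By (3), (4) and Markov's inequality, with probability $1-o(1)$ at least half the rows lie in targets with $\Q_v(G_v)\ge\frac12$. There are then at least $a/(2p^5)$ such targets. By \eqref{eq:kl}, each has $\p(G_v|\mathcal{F})\ge p^{-O(A)}$.

Require also that $v$ is offered $r$ and no signal or used feature, and that the $d$ lists from its left child satisfy (ii) and avoid $r$ and the nuisance features used at $v$. This is independent of $G_v$ and has conditional probability at least $(2p)^{-d-1}$. When both events occur, Lemma 2 shows that $j$ is flagged.

Different targets involve disjoint sets of unrevealed entries and lists, so these trials are conditionally independent. All fail with probability at most $\exp(-ap^{-C_4})$, where $C_4$ depends only on the law. Any large $C>C_4$ will do. $\square$

\medskip
\textbf{Theorem 4}: For every sparse model, the conditions of Theorem 2 hold for large $n$. For a fixed $T$ with $S_*\subseteq T\subseteq S$, let $\hat m_{n,T}$ be the estimator built with $T$ in place of $\hat S$. By Theorem 1, $m$ is a function of $x^T$. Let $\alpha_{n,T}$ be the squared $L^2$ distance from $m$ to the functions that are constant on the cells of the grid. Then $\alpha_{n,T}\to0$, since continuous functions are dense. In the Lipschitz case $\alpha_{n,T}=O(n^{-2/(2+|T|)})$.

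The partition of each tree refines the grid, has $O(n^{|T|/(2+|T|)})$ cells, and is independent of the out-of-bag rows. A cell of probability $\pi$ with $n'$ out-of-bag rows adds to the approximation error at most a constant times
\[
\pi\,\ex{\one\{n'>0\}/n'+\one\{n'=0\}}\le3/(n-a).
\]
By Jensen's inequality, the error of $\hat m_{n,T}$ is at most $\alpha_{n,T}+O(n^{-2/(2+|T|)})$.

On the event $S_*\subseteq\hat S\subseteq S$, the integrated squared error of $\hat m_n$ is at most the sum of those of the at most $2^s$ estimators $\hat m_{n,T}$. This proves the statement in probability. Under Theorem 2 the complement has probability at most $1/n$. Since $|\hat m_n|\le\max_i|Y_i|$ and $Y$ is sub-Gaussian, it contributes $O((\log n)/n)$ to the expected error. $\square$

\medskip
\textbf{Theorem 5}: (a) Let $\log p\ge cn$ along a subsequence and take $b^2=c/4$. Any two of the $p$ functions have squared distance $2b^2$, and the corresponding samples have divergence $nb^2\le\frac14\log p$. Fano's inequality bounds the worst error away from zero.

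(b) After feature 2 is deleted, the other $p-1$ columns are i.i.d.\ and independent of the responses. The tree has at most $n$ splits, so by symmetry it splits on feature 1 with probability at most $n/(p-1)$. The same holds with the roles exchanged. A highest split on feature 1 or 2 in the original tree is also a split of one of these two trees, which gives the first claim.

Without such a split, the tree equals the one with both features deleted, whose prediction at $X$ is independent of $\chi(X)$. The predictions are bounded by $\max_i|Y_i|$. By the Cauchy--Schwarz inequality, the covariance of $\chi(X)$ with each tree, and hence with the forest, is $O(\sqrt{(\log n)/n})$. Since $\chi^2=1$ almost everywhere, the error is at least $1-o(1)$.

For (c) and (d), put $L=H\lambda+\log M$, which is $O(q)$ in both cases. Apply the relative VC inequality and Gaussian tail bounds to all $M$ subsamples and all cells defined by at most $H$ thresholds. With probability tending to one, at every node $I$ and for every allowed cut, $Z(I,J)/\sqrt{|I|}$ and $\TSS(I)/|I|$ are within $O(\sqrt{L/|I|})$ of their population values. We work on this event.

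(c) In a cell that restricts only feature 3, only cuts on feature 3 have a non-zero population score, and the midpoint is the unique best one. Since $L=o(a)$, induction over the $H$ levels shows that every split is on feature 3, near the midpoint.

(d) Put $D=2d+1$. Let $g\not\equiv0$ be smooth, vanish near every multiple of $2^{-D}$, and integrate to zero between consecutive multiples. Take
\[
m(x)=x^{(1)}+x^{(2)}+g(x^{(1)})\,g(x^{(2)})\,g(x^{(3)}).
\]
The probability that some branch of some tree has $D$ lists containing a signal feature is at most $M4^H(3\nu/p)^D\to0$. So assume that every branch has fewer than $D$ splits on signal features.

By induction, the first two sides of every node are within $o(1)$ of dyadic intervals of length at least $2^{-D}$. Indeed, $g$ integrates to zero over such sides, so the product term affects no population score. The marginal effects of features 1 and 2 are then linear. The cut at the sample median is always allowed, so any split on these features falls within $o(1)$ of the midpoint.

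Every cut on feature 3 therefore has population score zero, and $Z^2/\TSS=O(L/q)=o(\eta)$. Feature 3 is not flagged. $\square$

\end{document}
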